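# Exact Disturbance Margins of Decentralized Sliding Mode Controllers with Coupled Inputs

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the DC microgrid controller of Cucuzzella *et al.*, each sliding variable is also driven by the inputs of neighbouring converters. Treating those inputs as disturbances requires a diagonally dominant gain matrix. This paper removes that requirement and determines the cost of the coupling, for constant gains, bounded matched disturbances and ideal measurements. If the gain is symmetric positive definite up to diagonal scaling, the decentralized suboptimal algorithm with modulation factor $\mu$ converges in finite time whenever each disturbance bound is below $\min\{\mu,(1-\mu)/2\}$ times the local control amplitude. No larger fraction holds for all such gains, even with two channels. For homogeneous relay laws of any order with a sufficiently slow switching surface, and nonsingular gains with positive diagonal, every fraction below one is tolerated if and only if no product of certain projections has an eigenvalue outside the closed unit disc. Local and semiglobal current sharing and voltage balancing follow for arbitrary consensus gains.

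*Index Terms*—Sliding mode control, Decentralized control, Multi-input systems, Suboptimal algorithm, DC microgrids.

## I. INTRODUCTION

A single-input sliding mode controller is tuned by comparing its amplitude with the disturbance. In a network, each input acts on several sliding variables. Common practice is to keep one scalar controller per channel and to count the other inputs as uncertainty. The design is then circular, since raising one amplitude raises the uncertainty seen by the other channels.

The microgrid controller of Cucuzzella, Trip, De Persis, Cheng, Ferrara and van der Schaft [1] shows this difficulty clearly. Its sliding manifold contains a consensus protocol, so the design itself couples the inputs. For strong consensus gains, the tuning inequalities of its second order controller have no solution (Remark 1). We ask whether such controllers still reach the manifold, and how much of the actuator range remains available against disturbances.

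### A. Literature review

For first order relays, diagonal dominance, positive definiteness and diagonal stability of the gain are classical sufficient conditions for sliding [2], [3]. Recent designs for uncertain gains use linear matrix inequalities [4].

The suboptimal algorithm is due to Bartolini, Ferrara and Usai [5], and its version with a general anticipation factor appears in [6]. Its direct componentwise extension requires a dominant diagonal [7]. The twisting algorithm is the memoryless member of this family. For it, Orlov [8] proved finite-time convergence of mechanical systems. The energy function of Section IV comes from that analysis, and the twisting case of Theorem 1 is essentially his result.

At higher orders, multi-input designs use an added integral sliding variable [9] or feedback of the whole output vector [10]. The third order law used in [1] is the scalar law of Dinuzzo and Ferrara [11]. Our homogeneity arguments follow Levant [12]. Norms adapted to oblique projections, as in Section V, were used by Dupuis and Ishii [13] for the Skorokhod problem.

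### B. Main contributions

The gain matrix is constant and the measurements are ideal. We obtain the following results, which to our knowledge are new apart from the cases credited above.

1. For gains that are symmetric positive definite up to diagonal scaling, the suboptimal algorithm converges globally in finite time under the local rule
$$U_i>\max\left\{\frac{D_i}{\mu_i},\frac{2D_i}{1-\mu_i}\right\}.\tag{1}$$
Here $U_i$ is the amplitude, $D_i$ bounds the matched disturbance and $\mu_i<1$ is the modulation factor. Neither the coupling strength nor the network size appears.

2. Neither constant in (1) can be lowered, whatever the anticipation factor. The best network-independent margin of the family is therefore exactly one third. The two-level version ($\mu_i=1$, with anticipation) has a positive margin on each such network, but no uniform one.

3. For nonsingular gains with positive diagonal, we characterize when homogeneous relay laws with slow switching surfaces can use their whole amplitude against disturbances. The criterion is the same at every order and applies to the third order law of [1].

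### C. Outline

Sections II and III present the model and the controllers. Section IV analyzes the suboptimal algorithm and Section V the relay laws. Section VI returns to the microgrid, and Section VII concludes.

## II. DC MICROGRID MODEL AND AUXILIARY SYSTEM

The microgrid and consensus layer of [1] are
$$
\begin{aligned}
L_t\dot I_t&=-R_tI_t-V+u^c, & C_t\dot V&=I_t+\mathcal BI-I_L,\\
L\dot I&=-\mathcal B^TV-RI, & \dot\theta&=-\mathcal L_cWI_t,
\end{aligned}\tag{2}
$$
with $\mathbb 1^T\theta(0)=0$. The vectors $I_t,V,I,u^c$ are the generated currents, bus voltages, line currents and converter voltages. The demand $I_L$ is constant. The matrices $L_t,R_t,C_t,L,R,W$ are positive diagonal, $\mathcal B$ is the incidence matrix of a connected network, and $\mathcal L_c$ is the weighted Laplacian of a connected undirected graph.

The sliding function $\sigma=W^{-1}(V-V^\star)-\theta$ has relative degree two, with gain
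$$G_0=(W^{-1}C_t^{-1}+\mathcal L_cW)L_t^{-1}.\tag{3}$$
The degree is three if $\dot u^c$ is the control. We therefore study the auxiliary system
$$\sigma^{(r)}=G(u+d),\qquad \sigma\in\mathbb R^n,\quad |u_i|\le1,\tag{4}$$
where $d$ is measurable and bounded. The amplitudes $U_i$ are absorbed in the columns of $G$, so $d_i$ is measured as a fraction of $U_i$. We write $\|\cdot\|$ for the maximum norm and $\operatorname{Sgn}$ for the componentwise sign, with $\operatorname{Sgn}(0)=[-1,1]$.

*Definition 1:* (**Reciprocal gain**) The matrix $G$ is *reciprocal* if $\Lambda G$ is symmetric positive definite for some positive diagonal $\Lambda$.

Positive scalings of rows and columns preserve reciprocity. The gain (3) is always reciprocal, since
$$WL_t^{-1}G_0=L_t^{-1}(C_t^{-1}+W\mathcal L_cW)L_t^{-1}.$$
For two identical units with weight $w$, capacitance $C$ and consensus gain $\gamma$, it is a positive multiple of
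$$G_\kappa=\frac12\begin{bmatrix}1+\kappa&1-\kappa\\1-\kappa&1+\kappa\end{bmatrix},\qquad \kappa=1+2\gamma w^2C.\tag{5}$$

*Remark 1:* (**Coupling treated as a disturbance**) The uncertainty in [1, (22)] contains the neighbours' inputs. Suppose its bound must hold for all their values, and apply the rule [1, (26)] to the unit of (5) with the smaller amplitude. With modulation factor $\mu$, the rule requires
$$\frac{\kappa-1}{\kappa+1}<\min\left\{\mu,\frac{3-\mu}{4}\right\}\le\frac35.$$
No amplitudes satisfy it when $\kappa\ge4$.

## III. SLIDING MODE CONTROLLERS

We use a standard closure property of differential inclusions whose right-hand sides are upper semicontinuous with compact convex values [14, §§7–8]. Uniform limits of solutions with vanishing measurement and additive errors are solutions of the unperturbed inclusion.

### A. Suboptimal second order law

Let $r=2$ and let $m_i$ be the last extremal value of $\sigma_i$. Given an anticipation factor $\beta_i\in[0,1)$ and a modulation factor $\mu_i\in(0,1]$, set
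$$
u_i\in-\nu_i\operatorname{Sgn}(\sigma_i-\beta_im_i),\qquad
\nu_i=\begin{cases}\mu_i,&(\sigma_i-\beta_im_i)(m_i-\sigma_i)>0,\\1,&(\sigma_i-\beta_im_i)(m_i-\sigma_i)<0.\end{cases}\tag{6}
$$
Any $\nu_i\in[\mu_i,1]$ is allowed when the product vanishes. The law of [1], [5] has $\beta_i=1/2$, and twisting has $\beta_i=0$.

Extrema can accumulate, and some channels can slide while others move. We therefore make the solution concept explicit.

*Definition 2:* (**Solution**) A solution consists of a function $\sigma$ with locally Lipschitz derivative and closed sets $Z_i\subset[0,\infty)$ of detection instants, with $0\in Z_i$, such that:

1. $\dot\sigma_i=0$ on $Z_i\setminus\{0\}$, and $\sigma_i$ is monotone on each interval disjoint from $Z_i$.
2. Equations (4) and (6) hold almost everywhere, with $m_i(t)=\sigma_i(\max(Z_i\cap[0,t]))$.
3. On each interval avoiding $Z_i$ and the zeros of $\sigma_i$, one has $|u_i|\ge\mu_i$, and $u_i$ changes sign at most once.

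The third condition is automatic unless $\sigma_i$ rests exactly at the switching level. It reflects the fact that chattering about that level would create new extrema.

*Lemma 1:* (**Existence**) For every initial state and every $d$, a solution exists on $[0,\infty)$.

*Proof:* Delay a Borel selection of (6) by $h>0$, use $u=0$ on $[0,h]$, and take $Z_i^h=\{0\}\cup\{\dot\sigma_i^h=0\}$. This system is solved step by step and has bounded accelerations. Along a sequence $h\to0$, the functions $\sigma^h$ converge locally in $C^1$, the controls converge weakly, and the sets $Z_i^h$ converge to closed sets $Z_i$ in the Kuratowski sense.

On a compact interval disjoint from $Z_i$, and for small $h$, the function $\sigma_i^h$ is strictly monotone and $m_i^h$ is constant. This gives conditions 1 and 3. Moreover, $m_i^h(t-h)\to m_i(t)$ except at the countably many points of $Z_i$ isolated from the left. The right side of (6) is upper semicontinuous and convex valued, so condition 2 follows. ∎

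### B. Relay laws of any order

Let $x=\omega\sigma$ with $\omega>0$, and write $\xi=(x,\dots,x^{(r-2)})$ and $z=x^{(r-1)}$. Let $\xi_i$ collect the entries of $\xi$ belonging to channel $i$. The closed loop is
$$\dot z=\omega G(u+d),\qquad u_i\in-\operatorname{Sgn}\big(z_i-\phi(\xi_i)\big).\tag{7}$$
Increasing $\omega$ slows the motion prescribed for $\sigma$ and leaves the amplitudes unchanged. The homogeneous norm $[\xi,z]$ is the maximum of $|x_i^{(k)}|^{1/(r-k)}$ over all $i$ and $0\le k<r$. The norm $[\xi]$ omits $k=r-1$.

*Definition 3:* (**Admissible switching function**) For $r\ge2$, a continuous $\phi:\mathbb R^{r-1}\to\mathbb R$ is *admissible* if:

1. $\phi(\lambda^ry_1,\dots,\lambda^2y_{r-1})=\lambda\phi(y)$ for all $\lambda>0$.
2. There is $c_0\ge1$ such that every solution of $x_i^{(r-1)}=\phi(\xi_i)$ satisfies $[\xi_i(t)]\le c_0[\xi_i(0)]$ and vanishes for $t\ge c_0[\xi_i(0)]$.

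For $r=1$, the variable $\xi$ is absent and $\phi=0$.

For $r=2$, the function $\phi(y)=-|y|^{1/2}\operatorname{sgn}y$ is admissible.

*Lemma 2:* (**The third order law**) With exact derivatives and a common parameter $\alpha_r=1/\omega$, the law [1, (31)] has the same Filippov solutions as (7) for an admissible $\phi$.

*Proof:* Let $y=\omega(\sigma_i,\dot\sigma_i,\ddot\sigma_i)$. Outside a null set, the normalized law is $-\operatorname{sgn}s$, where
$$v=\operatorname{sgn}\left(y_2+\tfrac12y_3|y_3|\right),\quad q=\left(vy_2+\tfrac12y_3^2\right)^{1/2},\quad s=y_1+\tfrac13y_3^3+v(q^3+y_2y_3).$$
The function $s$ extends continuously to $\{v=0\}$ as $y_1-y_3^3/6$. Where $v\ne0$, both $q$ and $q+vy_3$ are positive, and
$$\partial s/\partial y_3=(q+vy_3)(q+vy_3/2)>0.$$
Also $s\to\pm\infty$ as $y_3\to\pm\infty$. Hence $\operatorname{sgn}s=\operatorname{sgn}(y_3-\phi(y_1,y_2))$ for a continuous homogeneous $\phi$.

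Consider a motion on $s=0$. Where $v\ne0$, differentiation gives $\dot y_3=-v$. Thus $q$ is constant and $q+vy_3$ decreases at unit rate. The set $\{v=0\}$ is reached within time $q+|y_3|$. It cannot be left, because $q(q+vy_3)$ vanishes there and decreases outside it.

On that set, $\dot y_2=-\sqrt{2|y_2|}\operatorname{sgn}y_2$ and $y_1=y_3^3/6$, so the origin is reached in a further time $|y_3|$. Since $|\dot y_3|\le1$ throughout, the bounds of Definition 3 follow. ∎

## IV. STABILITY ANALYSIS OF THE SUBOPTIMAL LAW

Let $G$ be reciprocal. Law (6) is unchanged by positive scalings of the $\sigma_i$. After replacing $\sigma$ by $\Lambda\sigma$, we may assume that $M=G^{-1}$ is symmetric positive definite. Define
$$E=\tfrac12\dot\sigma^TM\dot\sigma+\sum_ia_i|\sigma_i|,\qquad a_i=\frac{1+\mu_i}2,\tag{8}$$
and put $\bar M=\max_iM_{ii}$ and $\bar\beta=\max_i\beta_i$.

### A. A margin independent of the coupling

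Channel $i$ is said to *brake* when $\sigma_i$ lies strictly between $0$ and $\beta_im_i$. Let $\chi_i$ be the indicator of braking.

*Lemma 3:* (**Energy balance**) Almost everywhere along every solution,
$$\dot E=d^T\dot\sigma-\sum_i\left(\frac{1-\mu_i}2+(1+\mu_i)\chi_i\right)|\dot\sigma_i|.\tag{9}$$

*Proof:* We have $\dot E=d^T\dot\sigma+\sum_i(u_i+a_i\operatorname{sgn}\sigma_i)\dot\sigma_i$. Consider $t>0$ with $\dot\sigma_i(t)\ne0$. Then $m_i$ is locally constant and $\sigma_i-m_i$ has the sign of $\dot\sigma_i$. Such instants with $\sigma_i\in\{0,\beta_im_i\}$ are isolated and can be ignored.

By symmetry, take $\sigma_i>0$. If $\dot\sigma_i>0$, then $\sigma_i>\max\{m_i,\beta_im_i\}$ and $u_i=-1$. If $\dot\sigma_i<0$, then $u_i=1$ when braking and $u_i=-\mu_i$ otherwise. Substitution gives (9). ∎

During braking the control points away from the origin, so the usual argument for twisting does not apply. The next lemma shows that the channels must nevertheless keep moving.

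*Lemma 4:* (**Minimum travel**) Let $\varepsilon\in(0,1]$, $\bar E>0$ and $\bar p=\sqrt{2\bar M\bar E}$. Suppose that $E\le\bar E$ and $|d_i|\le\mu_i-\varepsilon$ for all $i$ on a closed interval $J$ of length $7\bar p/\varepsilon$. Then
$$\int_J\|\dot\sigma\|_1\,dt\ge\frac{1-\bar\beta}2\min_JE.\tag{10}$$

*Proof:* The momentum $p=M\dot\sigma$ satisfies $\dot p_i=u_i+d_i$, and $|p_i|\le\bar p$ by the Cauchy–Schwarz inequality. Put $\ell_i=\int_J|\dot\sigma_i|\,dt$ and $h_i=\max_J|\sigma_i|$. We claim that $\ell_i\ge(1-\beta_i)h_i$.

Otherwise, up to a change of sign, $\beta_ih_i<\sigma_i\le h_i$ on $J$. From the first point of $Z_i\cap J$ onward, $0<m_i\le h_i$, so $u_i\le-\mu_i$. Before that point, or throughout $J$ if there is none, condition 3 of Definition 2 applies. Hence $J$ splits into at most three intervals on which $\dot p_i$ has constant sign and modulus at least $\varepsilon$. Each has length at most $2\bar p/\varepsilon$, a contradiction.

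Let $\ell=\sum_i\ell_i$. By the claim, the second term of (8) is at most $\ell/(1-\bar\beta)$ on $J$. The first term equals $p^T\dot\sigma/2$, so its mean over $J$ is at most $\varepsilon\ell/14$. Thus $\min_JE\le2\ell/(1-\bar\beta)$. ∎

We can now state the first main result. Define
$$\rho^\star(\mu)=\min\left\{\mu,\frac{1-\mu}2\right\}.$$

*Theorem 1:* (**Convergence without diagonal dominance**) Let $G$ be reciprocal, and suppose that $|d_i|\le\rho^\star(\mu_i)-\varepsilon$ for all $i$ and some $\varepsilon>0$. Along every solution of (4), (6), the energy $E$ is nonincreasing. Moreover, $\sigma=\dot\sigma=0$ for all $t\ge T_r$, where
$$T_r\le\frac{47\sqrt{\bar ME(0)}}{\varepsilon^2(1-\bar\beta)}.\tag{11}$$

*Proof:* Lemma 3 gives $\dot E\le-\varepsilon\|\dot\sigma\|_1$. Set $t_0=0$ and $t_{k+1}=t_k+7\sqrt{2\bar ME(t_k)}/\varepsilon$. Since $\varepsilon\le1/3$, Lemma 4 yields
$$E(t_{k+1})\le\frac{E(t_k)}{1+\vartheta},\qquad\vartheta=\frac{\varepsilon(1-\bar\beta)}2\le\frac16.$$
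The increments $t_{k+1}-t_k$ therefore decrease geometrically. Using $1-(1+\vartheta)^{-1/2}\ge3\vartheta/7$, their sum is bounded by the right side of (11). The energy vanishes at $\lim t_k$ and remains zero. ∎

In physical units, the hypothesis of Theorem 1 is rule (1).

### B. Sharpness of the margin

In a single channel, anticipation enlarges the margin. Under strong coupling, a small disturbance can excite a ripple that repeatedly resets the peak detectors. Braking is then postponed until it is almost useless.

*Theorem 2:* (**The margin is exact**) Let $G=G_\kappa$, with common parameters $\beta\in[0,1)$ and $\mu\in(0,1]$. There are constants $C_\beta,\kappa_\beta$ such that, for $\kappa>\kappa_\beta$, some disturbance with
$$\|d\|\le\frac{1-\mu}2+\frac{C_\beta}{\sqrt\kappa}\tag{12}$$
produces an unbounded solution. For every $\rho>\rho^\star(\mu)$ and all large $\kappa$, convergence fails for some disturbance with $\|d\|\le\rho$.

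*Proof:* Let $\Psi$ be 14-periodic with $\Psi(0)=0$. Let $\Psi'$ be linear between consecutive integers, with the following values at $0,1,\dots,14$:
$$0,\ \tfrac12,\ \tfrac12,\ \tfrac12,\ \tfrac12,\ 0,\ -2,\ 0,\ 2,\ 0,\ -\tfrac12,\ -\tfrac12,\ -\tfrac12,\ -\tfrac12,\ 0.$$
Then $0\le\Psi\le2$ and $|\Psi'|,|\Psi''|\le2$. Choose a positive integer $k_0$ such that $y_0=14k_0$ satisfies $y_0-2>\beta(y_0+16)$. Set $\psi=\Psi$ on $[y_0,\infty)$ and $\psi=0$ below $y_0$. For an integer $k>2k_0$, put
$$a=\frac{1+\mu}2,\qquad\delta=\frac{k_0}k<\frac12,\qquad y_s=\beta\left(y_0+\frac{29}4\right)<y_0.$$

Let $y(t)$ start at rest at $14k$. Let $\ddot y=-(a+\delta)$ until $y=y_s$, and then $\ddot y=a-\delta$ until $y$ comes to rest at a point $-y_1$. Define
$$\sigma_1=y+\psi(y),\qquad\sigma_2=y-\psi(y).$$

We first compute the controls along this path. For $y\ge y_0$, the extrema of $\sigma_1$ occur at $y\equiv5.5,\,6.5$, and those of $\sigma_2$ at $y\equiv7.5,\,8.5$, modulo 14. All are strict. In this range,
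$$0<m_i\le y+16,\qquad\sigma_i\ge y-2>\beta m_i,$$
so $u_i\in[-1,-\mu]$.

The last extrema occur at $y_0+5.5$ and $y_0+7.5$, respectively. Since $\Psi(5.5)=7/4$ and $\Psi(7.5)=1/4$, both channels store the value $y_0+29/4$. Below $y_0$ we have $\sigma_1=\sigma_2=y$. Both controls therefore switch to $+1$ at $y=y_s$ and keep that value until the motion stops.

Next, (4) holds with
$$d_{1,2}=\ddot y-u_{1,2}\pm\frac1\kappa\frac{d^2}{dt^2}\psi(y).$$
In both phases, $|\ddot y-u_i|\le(1-\mu)/2+\delta$. Since $\dot y^2\le42k$ and $|\ddot y|\le3/2$,
$$\|d\|\le\frac{1-\mu}2+\frac{k_0}k+\frac{87k}\kappa.$$
For $\kappa>4k_0^2$, the choice $k=\lceil\sqrt\kappa\rceil$ gives (12) with $C_\beta=k_0+174$.

Finally, $(a+\delta)(14k-y_s)=(a-\delta)(y_s+y_1)$, which implies
$$(a-\delta)(y_1-14k)=2(y_0-ay_s)>0.$$
The system is again at rest, with its initial state multiplied by $-\lambda$, where $\lambda=y_1/(14k)>1$. The transformation $\sigma(t)\mapsto-\lambda\sigma(t/\sqrt\lambda)$ preserves solutions and the disturbance bound. Repeating the stroke gives an unbounded solution.

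This proves the last assertion when $\rho>(1-\mu)/2$. If $\rho\ge\mu$, then $\sigma_i\equiv1$, $u_i=-\mu$, $d_i=\mu$ is a solution that does not converge. ∎

Thus $\rho^\star(\mu)$ is the supremum of the disturbance fractions tolerated on all reciprocal networks. Its largest value is $1/3$, attained at $\mu=1/3$.

### C. The two-level law

A law that drives a two-state switch directly has $\mu_i=1$. Theorem 2 bounds its margin on $G_\kappa$ by $C_\beta/\sqrt\kappa$. That margin is nevertheless always positive.

*Theorem 3:* (**Two-level control**) Let $G$ be reciprocal, $\mu_i=1$ and $\beta_i\in(0,1)$. There is $\rho_0>0$, depending on $G$ and the $\beta_i$, such that every solution with $\|d\|\le\rho_0$ reaches $\sigma=\dot\sigma=0$ in finite time and stays there.

*Proof:* We claim that there are $T,\rho_0,\vartheta>0$ with the following property: if $\|d\|\le\rho_0$ and $E(t_0)=1$, then $E\le1-\vartheta$ somewhere in $[t_0,t_0+T]$.

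Fix $T$ and suppose that no $\rho_0,\vartheta$ work. After time shifts, there are solution segments $\sigma^j$ on $[0,T]$ with $\|d^j\|\le1/j$, $E^j(0)=1$ and $E^j>1-1/j$. By (9), $E^j\to1$ uniformly and
$$\int_0^T\chi_i^j|\dot\sigma_i^j|\,dt\to0.\tag{13}$$
Along a subsequence, $\sigma^j\to\sigma$ in $C^1$ and $u^j\to u=M\ddot\sigma$ weakly.

The limit $\sigma_i$ has no transversal zero in $(0,T)$. Indeed, suppose that $\sigma_i(t')=0$ and, say, $\dot\sigma_i<0$ on $[t'-\tau,t'+\tau]\subset(0,T)$. For large $j$, monotonicity gives $m_i^j\ge\sigma_i^j(t'-\tau)$ on this interval. The channel then brakes throughout its passage from $\beta_i\sigma_i^j(t'-\tau)$ to zero, contradicting (13).

On each component of $\{\dot\sigma_i\ne0\}\cap(0,T)$, the sign of $\sigma_i$ is therefore constant, and (13) gives $u_i=-\operatorname{sgn}\sigma_i$ there. The velocity $\dot\sigma_i$ vanishes at the endpoints of these components, except possibly at $0$ and $T$. Outside the components, $\ddot\sigma_i=0$ almost everywhere. Hence
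$$\int_0^Tu^TGu\,dt=\sum_i\int_0^Tu_i\ddot\sigma_i\,dt\le\|\dot\sigma(0)\|_1+\|\dot\sigma(T)\|_1.$$
Because $E=1$, the velocities have a bound independent of $T$. Also $u^TGu\ge\lambda_{\min}(G)$ almost everywhere on $\{\dot\sigma\ne0\}$. Thus the measure of this set, and with it $\int_0^T\|\dot\sigma\|_1dt$, has a bound independent of $T$.

Now apply Lemma 4 to $\sigma^j$ with $\varepsilon=1/2$ and $\bar E=2$. In the limit, every subinterval of length $28\sqrt{\bar M}$ contributes at least $(1-\bar\beta)/2$ to that integral. For large $T$ this is a contradiction, which proves the claim.

By the scaling $\sigma(t)\mapsto\lambda^2\sigma(t/\lambda)$, any energy $E_0>0$ falls by the factor $1-\vartheta$ within time $T\sqrt{E_0}$. Meanwhile it stays below a fixed multiple of $E_0$, by (9). Iteration shows that $E$ reaches zero in finite time with the same bound. Applying this bound at arbitrarily small positive energies shows that $E$ cannot leave zero. ∎

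## V. STABILITY ANALYSIS OF THE RELAY LAWS

In this section, $G$ is any nonsingular matrix with positive diagonal. Define
$$P_i=\mathbb I_n-\frac{Ge_ie_i^T}{G_{ii}},\qquad i=1,\dots,n.$$
The projection $P_i$ describes channel $i$ acting alone: it moves $z$ along the $i$-th column of $G$ until $z_i=0$.

*Definition 4:* (**Projection condition**) The matrix $G$ satisfies the *projection condition* if every finite product of $P_1,\dots,P_n$ has spectral radius at most one.

We need two facts about finite families of real matrices. If every product has spectral radius at most one, the joint spectral radius is at most one [15]. If, in addition, the family has no nontrivial common invariant subspace, there is a norm in which every member is nonexpansive [16].

### A. First order dynamics

*Lemma 5:* (**First order convergence**) Let the projection condition hold and let $\rho<1$. There is $T$ such that every solution of
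$$\dot z=G(u+d),\qquad u\in-\operatorname{Sgn}z,\qquad\|d\|\le\rho,$$
vanishes for $t\ge T\|z(0)\|$.

*Proof:* Suppose first that $G$ is irreducible. Let $\mathcal S\ne\{0\}$ be a common invariant subspace of the $P_i$. If some vector of $\mathcal S$ has a nonzero $i$-th entry, then $Ge_i\in\mathcal S$. By irreducibility, $\mathcal S$ contains every column of $G$, so $\mathcal S=\mathbb R^n$. Hence there is a norm $N$ with $N(P_iz)\le N(z)$ for all $i$ and $z$.

Fix $z\ne0$ and let $S=\{i:z_i=0\}$. For $i\in S$ we have $P_iz=z$, so $P_i^T$ maps the compact convex subdifferential $\partial N(z)$ into itself. The average of these maps has a fixed point $p\in\partial N(z)$. The fixed point equation says that
$$p^TGe_i=0,\qquad i\in S.$$
If $S$ is empty, take any $p\in\partial N(z)$. For $i\notin S$, the inequality $p^TP_iz\le N(z)=p^Tz$ gives $z_i\,p^TGe_i\ge0$.

Wherever $z(t)$ and $N(z(t))$ are differentiable, the subgradient inequality, used on both sides of $t$, gives $\dot N=p^T\dot z$. Therefore
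$$\dot N=\sum_{i\notin S}(p^TGe_i)(u_i+d_i)\le-(1-\rho)\|G^Tp\|_1.$$
The vector $p$ has dual norm one and $G$ is nonsingular. The right side is thus bounded above by a negative constant, which proves the assertion.

In general, permute $G$ to block lower triangular form with irreducible diagonal blocks. The $P_i$ have the same block form, so each diagonal block satisfies the projection condition. The first block of $z$ vanishes in time $O(\|z(0)\|)$. Its components of $u+d$ then vanish almost everywhere, and the second block evolves independently. Velocities are bounded, so induction over the blocks completes the proof. ∎

*Lemma 6:* (**Measurement errors**) Under the hypotheses of Lemma 5, there is $c_1\ge1$ with the following property. If $\dot z=\omega G(u+d)$ and $u\in-\operatorname{Sgn}(z-e)$ with $\|e\|\le\eta$, then
$$\|z(t)\|\le c_1\max\{\|z(0)\|,\eta\}\quad\text{for }t\ge0,$$
and $\|z(t)\|\le c_1\eta$ for $t\ge c_1\|z(0)\|/\omega$.

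*Proof:* Rescale time so that $\omega=1$. The case $\eta=0$ follows from Lemma 5, so let $\eta>0$. By Lemma 5 and the closure property, there is $\delta>0$ such that $\|z(0)\|\le1$ and $\|e\|\le\delta$ imply $\|z(T)\|\le1/2$. By scaling, $\|z(t)\|\le b$ with $b\ge\eta/\delta$ implies $\|z(t+bT)\|\le b/2$. Iterate with $b_k=\max\{2^{-k}\|z(0)\|,\eta/\delta\}$, and use the velocity bound between these instants. ∎

### B. The exact criterion at every order

We are now in a position to prove the second main result.

*Theorem 4:* (**Full margin**) Let $G$ be nonsingular with positive diagonal, let $r\ge1$, and let $\phi$ be admissible.

1. Suppose that the projection condition holds. For every $\rho<1$ there are $c,\omega_0$ such that all solutions of (7) with $\omega\ge\omega_0$ and $\|d\|\le\rho$ satisfy
$$[\xi(t),z(t)]\le c\,[\xi(0),z(0)]\tag{14}$$
and vanish for $t\ge c\,[\xi(0),z(0)]$.
2. Suppose that it fails. There are $\rho<1$ and $\omega_0$ such that, for every $\omega\ge\omega_0$, system (7) has an unbounded solution with $\|d\|\le\rho$.

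*Proof:* Write $\Phi=(\phi(\xi_i))_i$.

*Part 1.* Lemma 6 covers $r=1$. Let $r\ge2$ and $[\xi(0),z(0)]\le1$. Follow the solution until time $c_0$, stopping earlier if $[\xi]$ reaches $c_0+1$. On this interval $\|\Phi\|\le B$ for a constant $B\ge1$, so $\|z\|\le c_1B$ by Lemma 6. Hence $\xi$ is Lipschitz and $\Phi$ has a modulus of continuity $\varpi$, both uniformly in $\omega$ and in the solution.

Put $\tau=c_1(c_1+1)B/\omega$. For $t\ge\tau$, apply Lemma 6 to $z(\cdot)-\Phi(t)$ on $[t-\tau,t]$, with error $\Phi(\cdot)-\Phi(t)$. This gives
$$\|z(t)-\Phi(t)\|\le c_1\varpi(\tau).$$
Consequently, every sequence of stopped solutions with $\omega\to\infty$ has a subsequence along which $\xi$ converges uniformly to a solution of the decoupled equations $x_i^{(r-1)}=\phi(\xi_i)$.

The limit satisfies $[\xi]\le c_0$, so early stopping cannot occur for large $\omega$. The limit also vanishes at time $c_0$, and $\phi(0)=0$. Thus $[\xi(c_0),z(c_0)]\le1/2$ for all sufficiently large $\omega$, uniformly over the solutions.

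The dilation $x(t)\mapsto\lambda^rx(t/\lambda)$ preserves (7). Applying the contraction at successively halved scales gives (14) and arrival at zero within time $2c_0[\xi(0),z(0)]$. Applying it repeatedly at an arbitrarily small fixed scale shows that the solution stays at zero.

*Part 2.* Let $\Pi$ be a product with spectral radius greater than one. Let $Q$ be its spectral projection for the eigenvalues of largest modulus, and let $\mathcal C=\{z:\|z-Qz\|\le\|Qz\|\}$. After replacing $\Pi$ by a high power,
$$z\in\mathcal C,\quad\|z\|=1,\quad\|z'-\Pi z\|\le1\quad\Longrightarrow\quad z'\in\mathcal C,\quad\|z'\|\ge2.\tag{15}$$

Write $\Pi=P_{i_K}\cdots P_{i_1}$. Define a *round* of $K$ stages, each of duration $\tau/\omega$. In stage $j$, choose $d_{i_j}=0$ and $d_l=-\rho u_l$ for $l\ne i_j$.

If $\rho=1$ and $\Phi=0$, stage $j$ moves $z$ along $Ge_{i_j}$ until $z_{i_j}=0$, after which $z$ rests. Fix $\tau$ so large that this ideal round maps every unit vector $z$ to $\Pi z$. Apply the closure property in the time variable $\omega t$. There is $\delta\in(0,1)$ such that the round ends within distance one of $\Pi z$ whenever $\rho=1-\delta$ and $\|\Phi\|\le\delta$ throughout.

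Choose $\delta'>0$ so that $[\xi]\le2\delta'$ implies $\|\Phi\|\le\delta$. Start with a unit vector $z\in\mathcal C$ and $[\xi]\le\delta'$. The round lasts $K\tau/\omega$, and during it $z$ is bounded independently of $\omega$. For large $\omega$, therefore, $[\xi]\le2\delta'$ throughout. By (15), the round ends with $z\in\mathcal C$, $\|z\|\ge2$ and $[\xi]\le\delta'\|z\|$. Dilated rounds can now be repeated indefinitely, each at least doubling $\|z\|$. ∎

*Remark 2:* (**Gains satisfying the condition**) Every reciprocal gain qualifies, since the $P_i$ are orthogonal projections for the inner product with matrix $\Lambda G^{-1}$. So does every nonsingular row diagonally dominant gain with positive diagonal, since each $G^{-1}P_iG$ is nonexpansive in the maximum norm. For $n=2$, the condition is $|G_{12}G_{21}|\le G_{11}G_{22}$. Thus a positive definite symmetric part does not suffice, as $G=\left[\begin{smallmatrix}1&2\\-2&1\end{smallmatrix}\right]$ shows.

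## VI. CURRENT SHARING AND VOLTAGE BALANCING

System (2) has a unique equilibrium with $\sigma=0$ and $\mathbb 1^T\theta=0$. At this equilibrium the currents are shared proportionally, that is, $WI_t\in\operatorname{im}\mathbb 1$. Let $\bar u$ be the corresponding converter voltage [1, Lemma 1].

*Theorem 5:* (**Arbitrary consensus gains**) In each case below, every solution reaches $\sigma=0$ in finite time and stays there. From then on $\mathbb 1^TW^{-1}V=\mathbb 1^TW^{-1}V^\star$, and the state converges exponentially to the equilibrium.

1. *Suboptimal law.* Let $u_i^c=u_i^0+U_iu_i$, with constant $u_i^0$ and $u_i$ given by (6). Assume that $|\bar u_i-u_i^0|<\rho^\star(\mu_i)U_i$ for all $i$ and that the initial state is sufficiently close to the equilibrium. Any prescribed bounded set of initial states is covered if the $U_i$ are multiplied by a sufficiently large common factor.
2. *Direct switching.* Let $u_i^c=V_{DC_i}(1+u_i)/2$, where $V_{DC_i}$ is the source voltage and $u_i$ is given by (7) with $r=2$ and admissible $\phi$. Assume that $0<\bar u_i<V_{DC_i}$ for all $i$, that $\omega$ is sufficiently large, and that the initial state is sufficiently close to the equilibrium.
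3. *Third order law.* Let $\dot u^c$ be given by [1, (31)], with exact derivatives and a fixed common $\alpha_r>0$. Assume that the initial state, including $u^c(0)$, lies in a prescribed bounded set. The amplitudes are arbitrary positive numbers multiplied by a sufficiently large common factor.

*Proof:* Denote deviations from equilibrium by tildes, and let $X=(\tilde I_t,\tilde V,\tilde I,\tilde\theta)$. By linearity, there is a constant matrix $F$ with
$$\ddot\sigma=G_0(u^c-\bar u+FX).$$
On $\mathbb 1^T\theta=0$, the variables $\sigma$, $\dot\sigma$ and $\zeta=(\tilde\theta,\tilde I)$ are linear coordinates, and $\dot\zeta=A\zeta+A_1\sigma+A_2\dot\sigma$.

The matrix $A$ is Hurwitz. This is the content of the reduced order analysis in [1], and it can be checked directly. For $\sigma\equiv0$,
$$\frac d{dt}\left(\tilde V^TC_t\tilde V+\tilde I^TL\tilde I+\tilde\theta^T\mathcal L_c^\dagger\tilde\theta\right)=-2\tilde I^TR\tilde I.$$
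If $\tilde I\equiv0$, then $\tilde V=W\tilde\theta$ is a multiple of $\mathbb 1$, and $\mathbb 1^T\tilde\theta=0$ forces it to vanish. Consequently, for a constant $c_2$ independent of the control,
$$\|X(t)\|\le c_2\Big(\|X(0)\|+\sup_{t'\le t}\|(\sigma,\dot\sigma)(t')\|\Big).\tag{16}$$

In cases 1 and 2, system (4) holds with $G=G_0U$ and $d=U^{-1}(u^0-\bar u+FX)$, where $U=\operatorname{diag}(U_i)$. In case 2 we take $u_i^0=U_i=V_{DC_i}/2$. Fix disturbance bounds strictly between the equilibrium values of $|d_i|$ and the margins of Theorem 1 or Theorem 4. While these bounds hold, $(\sigma,\dot\sigma)$ is controlled by the monotonicity of $E$ or by (14). For small $X(0)$, estimate (16) keeps $d$ strictly inside the bounds. By continuity they hold for all time, and the relevant theorem applies.

If the amplitudes in case 1 are multiplied by $\lambda\ge1$, then $M$ becomes $M/\lambda$. On a bounded set of initial states, the energy bound gives $\sigma=O(1)$ and $\dot\sigma=O(\sqrt\lambda)$. By (16), $d=O(\lambda^{-1/2})$, so the same continuity argument applies for large $\lambda$.

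In case 3, let the amplitudes be $\lambda U_i$. Then $x=\sigma/\alpha_r$ satisfies (7) with $G=G_0U$, $\omega=\lambda/\alpha_r$ and $d=(\lambda U)^{-1}F\dot X$. While $\|d\|\le1/2$, estimate (14) bounds $\sigma,\dot\sigma,\ddot\sigma$ independently of large $\lambda$. Hence $X$, $u^c$ and $\dot X$ are bounded and $d=O(1/\lambda)$. The continuity argument applies again.

After reaching, $\dot\zeta=A\zeta$ gives exponential convergence. The identity $\mathbb 1^T\sigma=0$ gives voltage balancing. ∎

## VII. CONCLUSIONS

Decentralized sliding mode controllers do not need diagonal dominance when the gain is reciprocal, but their margins depend on the algorithm. Over all reciprocal gains, the suboptimal family has the exact margin $\min\{\mu,(1-\mu)/2\}$, and anticipation does not improve it. Homogeneous relay laws with slow switching surfaces keep the full margin, at every order, exactly under the projection condition.

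These statements are global for the auxiliary system with bounded matched disturbances. In the microgrid the disturbance depends on the state, and the conclusions are local or semiglobal. Global convergence of the scheme in [1] with fixed amplitudes is not proved here, and measurement noise is not analyzed.

## REFERENCES

[1] M. Cucuzzella, S. Trip, C. De Persis, X. Cheng, A. Ferrara, and A. van der Schaft, "A robust consensus algorithm for current sharing and voltage regulation in DC microgrids," arXiv:1708.04608.

[2] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[3] L. Hsu, E. Kaszkurewicz, and A. Bhaya, "Matrix-theoretic conditions for the realizability of sliding manifolds," *Syst. Control Lett.*, vol. 40, 2000.

[4] P. H. S. Coutinho, I. Bessa, V. H. P. Rodrigues, and T. R. Oliveira, "A systematic LMI approach to design multivariable sliding mode controllers," arXiv:2411.10592.

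[5] G. Bartolini, A. Ferrara, and E. Usai, "Chattering avoidance by second-order sliding mode control," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[6] G. Bartolini, A. Pisano, E. Punta, and E. Usai, "A survey of applications of second-order sliding mode control to mechanical systems," *Int. J. Control*, vol. 76, 2003.

[7] G. Bartolini, A. Ferrara, E. Usai, and V. I. Utkin, "On multi-input chattering-free second-order sliding mode control," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[8] Y. Orlov, "Finite time stability and robust control synthesis of uncertain switched systems," *SIAM J. Control Optim.*, vol. 43, 2005.

[9] M. Defoort, T. Floquet, A. Kokosy, and W. Perruquetti, "A novel higher order sliding mode control scheme," *Syst. Control Lett.*, vol. 58, 2009.

[10] A. Levant and B. Shustin, "Quasi-continuous MIMO sliding-mode control," *IEEE Trans. Autom. Control*, vol. 63, 2018.

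[11] F. Dinuzzo and A. Ferrara, "Higher order sliding mode controllers with optimal reaching," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[12] A. Levant, "Homogeneity approach to high-order sliding mode design," *Automatica*, vol. 41, 2005.

[13] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics Stochastics Rep.*, vol. 35, 1991.

[14] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[15] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, 1992.

[16] N. E. Barabanov, "Lyapunov indicator of discrete inclusions, I–III," *Autom. Remote Control*, vol. 49, 1988.
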